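# Identification Capacity of the Discrete-Time Poisson Channel with a Finite-Memory Sender

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter in molecular communication may have easy access to noise and still be unable to store much of it. We study randomized identification over the discrete-time Poisson channel, under peak and average power constraints, when the sender has unlimited fresh randomness but carries only one of $M$ states from one channel use to the next. Its transition rule may depend on the message and on time. For fixed positive error bounds with sum below one and $\ln M=O(n/\ln n)$, we prove that the largest number $N$ of messages at blocklength $n$ satisfies
$$\ln N=\Big(\frac14+o(1)\Big)\,nM^2\,\frac{(\ln \ell)^2}{\ln\ln \ell},\qquad \ell=\frac{n}{1+\ln M}.$$
Thus a sender with no memory already exceeds the $n\ln n$ scale of deterministic identification, and in this range each bit of memory asymptotically quadruples the message length. For arbitrary $M$ we determine $\ln\ln N$ to first order. With $nr$ nats of memory, the identification capacity is $\min\{2r,C\}$, where $C$ is the Shannon capacity. Both results extend to a dark current governed by an i.i.d. finite-valued state.

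## I. Introduction

In molecular communication (MC), a sender releases molecules and a receiver counts those that arrive. The standard model is the discrete-time Poisson channel (DTPC), with power constraints that describe the limited release rate [1]. In many applications, such as raising an alarm or triggering the release of a drug, the receiver only has to decide whether one particular message was sent. This is the identification (ID) problem of Ahlswede and Dueck [2].

With randomized encoding, the number of identifiable messages over a discrete memoryless channel is doubly exponential in the blocklength [2], [3]. Labidi, Deppe and Boche [4] showed that the randomized identification (RI) capacity of the DTPC equals its Shannon capacity $C$, so that $\ln N$ is about $\exp(nC)$. For deterministic identification (DI), $\ln N$ is only of order $n\ln n$ [5], [6]. Colomer, Deppe, Boche and Winter [7] recently proved that the constant in this scale is $1/2$, using layered codes first developed for Gaussian channels [8], [9]. A survey is given in [10].

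The conclusions of [4] ask whether a molecular sender can realistically have randomness. The usual RI encoders also rely on a second resource: they draw a long random word and remember it while it is being sent. A cell or a nanomachine is exposed to fluctuations all the time, but it cannot hold a record of them whose length is proportional to $n$. We therefore ask how many messages can be identified when randomness is free and remembering it is not.

In this work, the sender is a probabilistic machine with $M$ states. This is the small-space source model of Kamp, Rao, Vadhan and Zuckerman [11], and we are not aware of an earlier study of it in identification. (The finite-state generators in [12] reduce the storage of the codebook, which is a different resource.) We determine $\ln N$ up to a factor $1+o(1)$ whenever $\ln M=O(n/\ln n)$, and $\ln\ln N$ up to such a factor for all $M$. In particular, a memory rate of $C/2$ is necessary and sufficient for the capacity found in [4].

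The order of magnitude for $M=1$ is suggested by known facts about Poisson mixtures with bounded intensities. About $\ln n/\ln\ln n$ of their coefficients can be estimated from $n$ samples [13], and their Hellinger entropy at resolution $n^{-1/2}$ is $O((\ln n)^2/\ln\ln n)$, see e.g. [14]. The main work here lies in the exact constant and in the dependence on $M$, since the receiver does not see the sender's states.

*Outline:* Section II gives the model and the results. Section III proves the formula for $\ln N$, and Section IV proves the formula for $\ln\ln N$. Section V concludes.

*Notation:* We write $[M]=\{1,\dots,M\}$ and $\mathcal Y=\{0,1,2,\dots\}$. The Euclidean norm is $\|\cdot\|$, the total variation norm of a signed measure is $\|\cdot\|_1$, and $\delta_x$ is the point mass at $x$. Information is measured in nats. We put $\psi(\ell)=(\ln\ell)^2/\ln\ln\ell$.

## II. System Models and Main Results

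The DTPC with dark current $\lambda_0\ge0$ is the memoryless channel
$$W(y|x)=\exp(-x-\lambda_0)\frac{(x+\lambda_0)^y}{y!},\qquad y\in\mathcal Y .$$
For given $P_{\max},P_{\rm avg}\in(0,\infty)$, the input must satisfy
$$0\le x_t\le P_{\max}\ \text{ for all }t,\qquad \frac1n\sum_{t=1}^n x_t\le P_{\rm avg}.\tag{1}$$
The Shannon capacity $C$ is the maximum of $I(X;Y)$ over distributions on $[0,P_{\max}]$ with mean at most $P_{\rm avg}$ [15].

**Definition 1.** An *$M$-state encoder* is a sequence of probability kernels $K_t(\cdot|u)$ on $[0,P_{\max}]\times[M]$, for $t\in[n]$ and $u\in[M]$. It starts in the state $U_0=1$. In slot $t$ it draws $(X_t,U_t)$ from $K_t(\cdot|U_{t-1})$ with fresh randomness and sends $X_t$. The sequence $X^n$ must satisfy (1) almost surely.

For $M=1$ the inputs are independent, and deterministic codewords are a special case. The number $M$ limits only what the sender retains about its random choices. It does not limit the description of the kernels.

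**Definition 2.** An $(n,N,M,\lambda_1,\lambda_2)$ *RI code* consists of $N$ $M$-state encoders, with channel output distributions $P_1,\dots,P_N$, and sets $\mathcal D_1,\dots,\mathcal D_N\subset\mathcal Y^n$ such that
$$P_i(\mathcal D_i)\ge1-\lambda_1,\qquad P_i(\mathcal D_j)\le\lambda_2\quad(j\ne i).$$
Throughout, $\lambda_1,\lambda_2>0$ are fixed with $\lambda_1+\lambda_2<1$, and $N(n,M)$ denotes the largest possible $N$.

**Theorem 3.** *Let $M=M_n$ satisfy $\ln M=O(n/\ln n)$, and put $\ell=n/(1+\ln M)$. Then*
$$\ln N(n,M)=\Big(\frac14+o(1)\Big)\,nM^2\,\psi(\ell).$$

For fixed $M$, the capacity in the scale $n(\ln n)^2/\ln\ln n$ is therefore $M^2/4$, whatever the power constraints and the dark current. If $1+\ln M=n^{\alpha+o(1)}$ with $0\le\alpha<1$, the coefficient is $(1-\alpha)^2M^2/4$.

The formula can be read as follows. Each of the $nM^2$ transitions has its own mixed Poisson output distribution. The probability that it gives to the count $k$ can take roughly $\sqrt{\ell/k!}$ distinguishable values, and $\sum_k\max\{0,\ln\sqrt{\ell/k!}\}\sim\psi(\ell)/4$. The resolution is set by $\ell$ rather than $n$ because the receiver can recognize only about $\ell$ unpredictable transitions in one block.

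**Theorem 4.** *For every sequence $M=M_n$,*
$$\ln\ln N(n,M)=(1+o(1))\min\{\ln(nM^2),\,nC\}.$$
*In particular, if $\frac1n\ln M\to r$, then $\frac1n\ln\ln N(n,M)\to\min\{2r,C\}$.*

We will use three elementary properties of the channel. First, with $\beta=\max\{1,P_{\max}+\lambda_0\}$ and $b_y=\beta^y/y!$,
$$W(y|x)\le b_y\quad(y\ge0),\qquad W(y|x)\le(1-W(0|x))\,b_y\quad(y\ge1).\tag{2}$$
The second bound follows from $\exp(z)-1\ge z$. Second,
$$\sum_yW(y|x)z^y=\varphi(z)\exp(x(z-1)),\qquad\varphi(0)>0,\tag{3}$$
where $\varphi(z)=\exp(\lambda_0(z-1))$. In particular, $W(0|x)$ is strictly decreasing in $x$. Third, coupling two Poisson variables gives
$$\|W(\cdot|x)-W(\cdot|x')\|_1\le2|x-x'|.\tag{4}$$

Now consider a state-dependent DTPC whose dark current in slot $t$ is $\lambda_0(S_t)$. The channel states $S_t$ are i.i.d. on a finite set, independent of the input, and known to neither party.

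**Corollary 5.** *Theorems 3 and 4 hold for this channel, with $C$ the Shannon capacity of the channel averaged over the state.*

*Proof.* The averaged channel is memoryless and satisfies (2)–(4), with $\max_s\lambda_0(s)$ in the definition of $\beta$ and with $\varphi(z)=\mathbb E\exp(\lambda_0(S)(z-1))$. Apart from these properties, the proofs use only the channel coding theorem and the Kuhn–Tucker condition (16). The latter holds whenever the capacity is attained. It is attained because (2) and (4) make the mutual information weakly continuous on the compact set of admissible input distributions. ∎

We close this section with a tool that turns volume into an ID code. Testing one projection at each of several rapidly shrinking scales is the idea of [7]–[9]. We need it for a parameter set of arbitrary shape, so we obtain the layers by thinning a packing.

**Lemma 6.** *Let $\lambda\in(0,\frac12)$ and $R\ge16$. Let $\{P_\theta\}$ be distributions on $\mathcal Y^n$, and let $Z:\mathcal Y^n\to\mathbb R^D$ satisfy*
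$$\operatorname{Var}_\theta\langle a,Z\rangle\le\|a\|^2,\qquad\|\mathbb E_\theta Z\|\le R\qquad\text{for all }\theta\text{ and }a.$$
*Suppose that the set of means $\mathbb E_\theta Z$ has volume $V>0$. Then $N$ of the distributions form an ID code with both errors at most $\lambda$, where*
$$\ln N\ge\ln V+\frac D2\ln D-c_\lambda(D\ln\ln R+\ln R)$$
*and $c_\lambda$ depends only on $\lambda$.*

*Proof.* Put $r_0=128/\lambda$ and $r_j=r_{j-1}^{3/2}$. Let $m\ge1$ be minimal with $r_m\ge2R$, so that $m=O(\ln\ln R)$. Take a maximal set of means with pairwise distances greater than $r_0$. The balls of radius $r_0$ around its points cover all means, so it has at least $V(D/(2\pi \mathrm e\, r_0^2))^{D/2}$ points.

For $j=1,\dots,m$, thin the current set as follows. Choose a maximal subset with pairwise distances greater than $r_j$, and call its points centres. Assign to each point $\mu$ a centre $z_j(\mu)$ within distance $r_j$. By comparing volumes, at most $7^D$ centres lie within $3r_j$ of a given centre. Hence the centres can be coloured with $7^D$ colours so that distinct centres within $3r_j$ have different colours. Keep the points with the most frequent value of the pair
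$$\big(\text{colour of }z_j(\mu),\ \lfloor\|\mu-z_j(\mu)\|^2\rfloor\big).$$
This loses a factor of at most $7^D(r_j^2+1)$. After $m$ steps, the remaining set has the stated size.

For each remaining $\mu$, choose a distribution with this mean, and accept $\mu$ if
$$\langle\mu-Z,\ \mu-z_j(\mu)\rangle<r_{j-1}^2/8\qquad\text{for all }j.$$
The $j$th statistic has variance at most $r_j^2=r_{j-1}^3$, and it has mean zero under $\mu$. By Chebyshev's inequality, the error of the first kind is at most $\sum_j64/r_{j-1}\le\lambda$.

If $\mu'\ne\mu$ is sent, choose $j$ with $r_{j-1}<\|\mu-\mu'\|\le r_j$. The two centres at level $j$ have the same colour and lie within $3r_j$, so they are the same point $z$. The $j$th statistic then has mean
$$\langle\mu-\mu',\mu-z\rangle=\tfrac12\big(\|\mu-\mu'\|^2+\|\mu-z\|^2-\|\mu'-z\|^2\big)\ge\tfrac12(r_{j-1}^2-1)\ge\tfrac14r_{j-1}^2 .$$
So $\mu$ is accepted with probability at most $64/r_{j-1}\le\lambda$. ∎

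## III. Proof of Theorem 3

We call a pair $e=(u,v)\in[M]^2$ an *edge*. The encoder uses the edge $(U_{t-1},U_t)$ in slot $t$.

### A. Direct Part

Put $A=\min\{P_{\max},P_{\rm avg}\}$. All inputs will lie in $[0,A]$, so (1) holds. By passing to subsequences, we may assume that either $M$ is constant or $M\to\infty$. Fix an integer $G\ge3$. Constants in this part may depend on $G$, the channel and the error bounds, and on $M$ when it is constant.

Call $B_t=\mathbf 1\{Y_t\ge1\}$ the *click* in slot $t$. The clicks will reveal the sender's transitions while carrying no information about the message. The message will be placed in the sizes of the nonzero counts.

**Step 1: Input distributions with a common click probability.** Let $d=\lfloor\ln\ell/\ln\ln\ell\rfloor$. For $k\in[d]$, put $\sigma=A/(k+1)$ and define the convolution
$$\nu_k=\big(\exp(\sigma)\delta_\sigma-\delta_0\big)^{*k}*(\delta_0-\delta_\sigma).$$
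This signed measure is supported in $[0,A]$, has total mass zero, and satisfies $\|\nu_k\|_1\le2^{k+1}\exp(A)$. By (3),
$$\sum_yz^y\int W(y|x)\,\nu_k(dx)=\varphi(z)\,(\exp(\sigma z)-1)^k\,\big(1-\exp(\sigma(z-1))\big).$$
The lowest term of this series is $\varphi(0)\sigma^k(1-\exp(-\sigma))z^k$.

For $\vartheta\in[-1,1]^d$, define the probability distribution
$$\pi_\vartheta=\frac1d\sum_{k=1}^d\frac{|\nu_k|+\vartheta_k\nu_k}{\|\nu_k\|_1}.$$
Its output distribution has the form
$$p_\vartheta(y)=p_0(y)+\sum_{k=1}^d\Phi(y,k)\vartheta_k,\qquad\Phi(y,k)=0\ \text{ for }y<k.\tag{5}$$
Thus $p_\vartheta(0)$, which is less than one, does not depend on $\vartheta$. The matrix $\Phi=(\Phi(y,k))_{y,k\in[d]}$ is triangular with $\ln\Phi(k,k)\ge-k\ln k-O(d)$. Since $\ln b_k\le-k\ln k+O(k)$, we have
$$\ln\big(\Phi(k,k)/\sqrt{b_k}\big)\ge-\tfrac k2\ln k-O(d).\tag{6}$$

**Step 2: The encoders.** Assign to each state $u$ a level $x(u)\in\{A/G,2A/G,\dots,A\}$, using the levels as evenly as possible. Define a set $\mathcal E$ of edges and a constant $\kappa$ as follows.

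* If $M$ is constant, let $\mathcal E=[M]^2$ and $\kappa=1$.
* If $M\to\infty$, let $\mathcal E=\{(u,v):x(u)\ne x(v)\}$. For two levels with click probabilities $p>p'$, consider independent random walks with steps $\operatorname{Bernoulli}(p)-\frac{p+p'}2$ and $\operatorname{Bernoulli}(p')-\frac{p+p'}2$. The first has positive drift and the second has negative drift. So, with positive probability, the first is positive and the second is negative at all times $1,2,\dots$. Let $\kappa$ be the least of these probabilities over the finitely many pairs of levels.

In both cases $|\mathcal E|\ge(1-2/G)M^2$ for large $n$.

The channel from $\{0,A\}$ to the click has positive capacity. Hence, for a large constant $c_1$, there is a transmission code in $\{0,A\}^w$ with $w=\lceil c_1(1+\ln M)\rceil$ that has $M$ codewords and can be decoded from the clicks with maximal error at most $\kappa/16$. Put
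$$L=Gw,\qquad q=\frac{\kappa}{8L},\qquad J=\Big\lfloor\frac{n}{(G+2)w}\Big\rfloor=\Theta(\ell).$$
Divide the block into $J$ frames, and send zero in the leftover slots. A frame consists of a header of $w$ slots, a body of $L$ slots and a trailer of $w$ slots.

The parameter $\theta$ assigns a vector $\theta(t,e)\in[-1,1]^d$ to each body slot $t$ and each $e\in\mathcal E$. For $e\notin\mathcal E$ we put $\theta(t,e)=0$. Thus $\theta\in[-1,1]^D$ with $D=JL|\mathcal E|d$. In each frame, the encoder with parameter $\theta$ acts as follows.

1. In the first slot it replaces its state by a uniformly random one. During the header it sends the codeword of that state.
2. In a body slot $t$ with current state $u$, with probability $1-q$ it sends $x(u)$ and stays at $u$. With probability $q$ it *jumps*: it draws a uniform $v\in[M]$, sends a sample from $\pi_{\theta(t,(u,v))}$, and moves to $v$.
3. During the trailer it sends the codeword of its current state.

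This is an $M$-state encoder, and its frames are independent. Given the states and the jump times, the outputs are independent. By (5), the joint distribution of states, jump times and clicks does not depend on $\theta$.

**Step 3: Locating a jump.** In each frame, the receiver decodes the header and the trailer from the clicks and obtains an edge $\hat E$. It also selects a body slot $\hat T$.

If $M$ is constant, $\hat T$ is uniform and independent of everything else. If $M\to\infty$ and $\hat E=(u,v)\in\mathcal E$, let $p$ and $p'$ be the click probabilities of $x(u)$ and $x(v)$, and put $\xi_i=B_i-\frac{p+p'}2$. Then $\hat T$ is the first slot $\tau$ that maximizes $\sum_{i\le\tau}\xi_i$ if $p>p'$, or $\sum_{i\ge\tau}\xi_i$ if $p<p'$. The sums run over the body. If $\hat E\notin\mathcal E$, then $\hat T$ is the first body slot.

Let $\mathcal A(t,e)$ be the event of a jump along $e$ in slot $t$. It has probability $q/M^2$ and is independent of the other jump indicators, because the state is uniform given any pattern of jumps. For $e,e'\in\mathcal E$, define
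$$\Gamma_t(e',e)=\Pr\{\hat T=t,\ \hat E=e'\mid\mathcal A(t,e),\ B_t=1\},$$
where $\hat T$ and $\hat E$ belong to the frame containing $t$. This matrix does not depend on $\theta$. We claim that, for a constant $c_2>0$,
$$\Gamma_t(e,e)-\sum_{e'\ne e}\Gamma_t(e',e)\ge c_2 .\tag{7}$$

Under the conditioning, the frame contains another jump with probability at most $\kappa/8$. If it does not, then $\hat E\ne e$ has probability at most $\kappa/8$. Hence $\hat E\neq e$ has conditional probability at most $\kappa/4$. For constant $M$, this gives (7) with $c_2=1/(2L)$, and $L$ is constant.

For $M\to\infty$, suppose that there is no other jump, and consider the maximization rule associated with $e$. We have $\xi_t>0$. The partial sums leading away from $t$ on its two sides are the random walks of Step 2. Therefore $t$ is the unique maximizer with probability at least $\kappa$. It follows that $\Gamma_t(e,e)\ge(1-\kappa/8)(\kappa-\kappa/8)\ge3\kappa/4$, and (7) holds with $c_2=\kappa/2$.

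By Gershgorin's theorem, every eigenvalue of $\Gamma_t$ has modulus at least $c_2$. Hence
$$|\det\Gamma_t|\ge c_2^{|\mathcal E|}.\tag{8}$$

**Step 4: The statistic.** Put $\rho(t,e)=\Pr\{\hat T=t,\hat E=e\}$. This number does not depend on $\theta$, and it is positive for $e\in\mathcal E$ by (7). For body slots $t$, edges $e\in\mathcal E$ and $k\in[d]$, define
$$Z(t,e,k)=\frac{\mathbf 1\{\hat T=t,\ \hat E=e,\ Y_t=k\}}{\sqrt{\rho(t,e)\,b_k}} .$$
Conditioning on the inputs and the clicks and using (2) shows that the event in the numerator has probability at most $\rho(t,e)b_k$. These events are disjoint within a frame, and the frames are independent. Consequently,
$$\operatorname{Var}_\theta\langle a,Z\rangle\le\|a\|^2,\qquad\|\mathbb E_\theta Z\|^2\le J .$$
When $\hat T$ is randomized, we replace $Z$ by its conditional expectation given $Y^n$. This preserves the mean and does not increase any variance.

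**Step 5: The volume.** Given $\mathcal A(t,e)$, the count $Y_t$ has distribution $p_{\theta(t,e)}$ and is independent of the other clicks. Therefore
$$\Pr\nolimits_\theta\{\hat T=t,\hat E=e',Y_t=k\}=\frac q{M^2}\sum_{e\in\mathcal E}\Gamma_t(e',e)\,p_{\theta(t,e)}(k)+(\text{a term independent of }\theta).$$
So $\theta\mapsto\mathbb E_\theta Z$ is affine. Its linear part is block diagonal in $t$. The block of slot $t$ is $(q/M^2)\,\Gamma_t\otimes\Phi$, with row $(e',k)$ divided by $\sqrt{\rho(t,e')b_k}$.

The $L|\mathcal E|$ numbers $\rho(t,e)$ of one frame sum to at most one, so their geometric mean is at most $1/(L|\mathcal E|)$. By (8), the volume $V$ of the set of means satisfies
$$\ln V\ge D\ln\frac{c_2q\sqrt{L|\mathcal E|}}{M^2}+JL|\mathcal E|\sum_{k=1}^d\ln\frac{\Phi(k,k)}{\sqrt{b_k}} .$$
We have $D\ge JL|\mathcal E|$ and $qL|\mathcal E|/M^2\ge\kappa/24$. Together with (6), this gives
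$$\ln V+\frac D2\ln D\ge JL|\mathcal E|\Big(\frac d2\ln J-\sum_{k=1}^d\frac k2\ln k-O(d^2)\Big)\ge JL|\mathcal E|\Big(\frac12-\frac14-o(1)\Big)\psi(\ell).$$
Apply Lemma 6 with $R=\sqrt J$ and $\lambda=\min\{\lambda_1,\lambda_2\}$. The loss in the lemma is $O(JL|\mathcal E|\ln\ell)$, which is negligible. Hence
$$\ln N(n,M)\ge\Big(\frac14-o(1)\Big)\frac{G}{G+2}\Big(1-\frac2G\Big)\,nM^2\psi(\ell).$$
Since $G$ is arbitrary, the direct part follows.

### B. Converse Part

Distinct messages of a code satisfy
$$\|P_i-P_j\|_1\ge2(1-\lambda_1-\lambda_2).\tag{9}$$
It is therefore enough to approximate all output distributions, within $o(1)$, by a small set of functions.

**Proposition 7.** *Let $M=M_n$ be arbitrary, and let $\ell=\ell_n\to\infty$ be any sequence with $n/(1+\ln M)\le\ell\le n$. Then*
$$\ln N(n,M)\le nM^2\Big[\Big(\frac14+o(1)\Big)\psi(\ell)+O(\ln\ln n)\Big].$$

In Theorem 3 we have $\ell\ge c\ln n$ for some $c>0$, so $\ln\ln n=o(\psi(\ell))$. The proposition thus completes the proof of that theorem.

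*Proof.* Fix an encoder. All estimates below are uniform in this choice. For $e=(u,v)$, let $K_t(e)$ be the probability of moving from $u$ to $v$ in slot $t$, and put
$$a_t(e,y)=\int W(y|x)\,K_t(dx,v|u)\le K_t(e)\,b_y .$$
The output distribution is $P(y^n)=\sum_{e^n}\prod_ta_t(e_t,y_t)$, where $e^n$ runs over the paths that start in state $1$.

**Step 1: Unbiased rounding.** Let $h_t(e)$ be the least nonnegative integer for which
$$\bar K_t(e):=\frac{2^{h_t(e)}}{n^2M}\ge K_t(e).$$
Then
$$\bar K_t(e)\le2K_t(e)+\frac1{n^2M},\qquad\sum_v\bar K_t(u,v)\le3 .\tag{10}$$
Call $e$ *light* in slot $t$ if $\bar K_t(e)\le n/M$, and *heavy* otherwise. A slot has at most $3M^2/n$ heavy edges, so it has a light edge once $n>3$. Put $\varepsilon=(\ln\ell)^{-2}$ and
$$\eta_t(e,y)^2=\varepsilon\,2^{-y}\bar K_t(e)\cdot\begin{cases}1/\ell,&e\text{ light},\\1/n,&e\text{ heavy}.\end{cases}$$

Independently for each $(t,e,y)$, round $a=a_t(e,y)$ at random to $\tilde a=j^2\eta^2$. Here $j=j_t(e,y)$ is either $\lfloor\sqrt a/\eta\rfloor$ or the next integer, with probabilities chosen so that $\mathbb E\tilde a=a$. If $a_-$ and $a_+$ are the two possible values of $\tilde a$, then
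$$\operatorname{Var}\tilde a=(a-a_-)(a_+-a)\le a(\sqrt{a_+}-\sqrt{a_-})^2=a\eta^2 .\tag{11}$$
Moreover,
$$\tilde a\le(\sqrt a+\eta)^2\le2\bar K_t(e)(b_y+2^{-y}).\tag{12}$$
Let $\Xi$ denote all the roundings, and put
$$F(y^n)=\sum_{e^n}\prod_t\tilde a_t(e_t,y_t).$$
The function $F$ need not sum to one, but $\mathbb EF(y^n)=P(y^n)$.

**Step 2: Few light edges can be guessed.** Define a probability measure $\mathbb Q$ for a triple $(\Xi,E^n,Y^n)$ by multiplying the distribution of $\Xi$ by $\prod_t\tilde a_t(e_t,y_t)$. Its total mass is one because the rounding is unbiased. For each $t$, let $\hat e_t(\Xi,y^n)$ be any rule that selects a light edge of slot $t$. We claim that
$$\sum_{t=1}^n\mathbb Q\{E_t=\hat e_t(\Xi,Y^n)\}=O(\ell\ln\ell).\tag{13}$$

If $M<n^2$, then $n\le\ell(1+2\ln n)$. This implies $n=O(\ell\ln\ell)$, and (13) is trivial.

Let $M\ge n^2$. Fix $\Xi$, $y^n$ and a set of $k$ slots. Sum $\prod_t\bar K_t(e_t)$ over the paths that agree with the guesses in those slots. Summing backwards from the last slot and using (10), we get at most $3^n(n/M)^k\le3^nM^{-k/2}$. There are at most $2^n$ sets of slots. Applying (12) and summing over $y^n$ gives
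$$\mathbb Q\{\text{at least }k\text{ guesses are correct}\}\le\big(12(\exp(\beta)+2)\big)^nM^{-k/2}=:\exp(c_3n)M^{-k/2}.$$
For $k=\lceil2(c_3+1)n/\ln M\rceil=O(\ell)$, the expected number of correct guesses is at most $k+n\exp(-n)$. This proves (13).

**Step 3: The rounding error.** For $X\ge0$, write $\operatorname{Ent}X=\mathbb E[X\ln X]-\mathbb EX\ln\mathbb EX$. We use the subadditivity of entropy [17, Theorem 4.10]. It states that a nonnegative function $X$ of independent variables $\Xi_1,\dots,\Xi_n$ satisfies $\operatorname{Ent}X\le\sum_t\mathbb E\operatorname{Ent}_tX$, where the subscript $t$ means that only $\Xi_t$ is averaged. We take $X=F(y^n)$ and let $\Xi_t$ consist of the roundings in slot $t$.

For each $t$, write
$$F(y^n)=\sum_e\tilde a_t(e,y_t)H_t(e).$$
Here $H_t(e)\ge0$ is the sum, over the paths with $e_t=e$, of the product of the other $n-1$ factors. It depends only on the roundings in the other slots and on $y^{\setminus t}=(y_i)_{i\ne t}$. By $\ln x\le x-1$ and (11),
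$$\operatorname{Ent}_tF(y^n)\le\frac{\operatorname{Var}_tF(y^n)}{\mathbb E_tF(y^n)}\le\frac{\sum_e\eta_t(e,y_t)^2a_t(e,y_t)H_t(e)^2}{\sum_ea_t(e,y_t)H_t(e)}\le\max_e\eta_t(e,y_t)^2H_t(e),$$
with $0/0=0$. By (10), the maximum is at most
$$\varepsilon2^{-y_t}\Big[\frac2\ell\max_{e\text{ light}}K_t(e)H_t(e)+\frac2n\sum_eK_t(e)H_t(e)+\frac1{n^2M}\sum_eH_t(e)\Big].\tag{14}$$

We take expectations and sum over $y^{\setminus t}$. Since $\sum_{y^{\setminus t}}\mathbb EH_t(u,v)=\Pr\{U_{t-1}=u\}$, the two sums in (14) become $1$ and $M$. For the first term, let $\hat e_t$ be the first maximizing light edge. It depends on neither $y_t$ nor $\Xi_t$, and $\sum_y\mathbb E\tilde a_t(e,y)=K_t(e)$. Hence
$$\sum_{y^{\setminus t}}\mathbb E\big[K_t(\hat e_t)H_t(\hat e_t)\big]=\mathbb Q\{E_t=\hat e_t\}.$$
Summing over $y_t$ and $t$ and using (13), we obtain
$$\sum_{y^n}\operatorname{Ent}F(y^n)\le2\varepsilon\Big[O(\ln\ell)+2+\frac1n\Big]=O(1/\ln\ell).$$
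Pinsker's inequality gives $\mathbb E|X-\mathbb EX|\le\sqrt{2\,\mathbb EX\operatorname{Ent}X}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|F-P\|_1=O\big((\ln\ell)^{-1/2}\big).\tag{15}$$

**Step 4: Counting.** The integer array $(h,j)$ determines $F$. For $m>0$, let $\gamma_m(k)=m^k/(1+m)^{k+1}$ be the geometric distribution with mean $m$. Any nonnegative integer variable $X$ with $\mathbb EX\le m$ satisfies
$$\mathbb E[-\ln\gamma_m(X)]\le g(m):=\ln(1+m)+m\ln(1+1/m).$$
We have $g(m)\le\ln m+2$ for $m\ge1$, and $g(m)\le2\sqrt m$ for $m\le1$.

Put $m_*=\log_2(3n^2)$. Put $m_y=\sqrt{2^yb_y\ell/\varepsilon}$ for light edges, and use the same expression with $n$ in place of $\ell$ for heavy edges. Give each array the weight
$$\omega(h,j)=\prod_{t,e}\Big[\gamma_{m_*}(h_t(e))\prod_y\gamma_{m_y}(j_t(e,y))\Big].$$
Since $h$ determines which edges are light, these weights are point masses of a single probability measure that does not depend on the encoder.

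We bound $\mathbb E[-\ln\omega]$ for the rounded encoder. By (10) and Jensen's inequality, the average of $h_t(u,v)$ over $v$ is at most $m_*$. The entries of $h$ therefore contribute $O(nM^2\ln\ln n)$. For the entries of $j$, we have
$$\mathbb Ej\le\sqrt{\mathbb Ej^2}=\sqrt a/\eta\le m_y.$$

Consider a light edge, and let $d'$ be the largest $y$ with $m_y\ge1$. Stirling's formula gives $d'\sim\ln\ell/\ln\ln\ell$. The sequence $m_y$ is log-concave, is at least one up to $d'$, and decreases at least geometrically afterwards. Thus
$$\sum_yg(m_y)\le\frac12\sum_{y\le d'}\Big(\ln\frac\ell\varepsilon-\ln y!\Big)+O(d'^2)=\Big(\frac14+o(1)\Big)\psi(\ell).$$
For a heavy edge, the same calculation gives $O(\ln^2n)$, and all slots together have at most $3M^2$ heavy edges. Hence $\mathbb E[-\ln\omega]\le\Lambda$, where
$$\Lambda=nM^2\Big[\Big(\frac14+o(1)\Big)\psi(\ell)+O(\ln\ln n)\Big]$$
does not depend on the encoder.

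Put $\delta=(\ln\ell)^{-1/8}$. By Markov's inequality, $-\ln\omega\le(1+\delta)\Lambda$ with probability at least $\delta/(1+\delta)$. By (15), $\|F-P\|_1>\delta$ has probability $O(\delta^3)$. For large $n$, some rounding therefore satisfies both
$$\omega\ge\exp(-(1+\delta)\Lambda)\qquad\text{and}\qquad\|F-P\|_1\le\delta .$$
At most $\exp((1+\delta)\Lambda)$ arrays have such a weight. By (9), distinct messages receive distinct arrays once $\delta<1-\lambda_1-\lambda_2$. ∎

## IV. Proof of Theorem 4

For $\ln M\le n/\ln n$, the claim follows from Theorem 3. By passing to subsequences, we may therefore assume $\ln M>n/\ln n$. In this case $\ln(nM^2)\sim2\ln M$.

### A. Direct Part

We use the set systems of [2] and send a random element of a set in two halves. The sender can forget the first half as soon as it has drawn the second.

Let $0<R<C$, $\lambda=\min\{\lambda_1,\lambda_2\}$ and $m=\min\{M,\lfloor\exp(nR/2)\rfloor\}$. For large $n$, there is a transmission code of length $\lfloor n/2\rfloor$ with $m$ codewords that satisfy the power constraints and have maximal error at most $\lambda/4$.

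Put $p=\lambda/8$ and $N=\lfloor\exp(p^4m^2/2)\rfloor$. Form sets $\mathcal G_1,\dots,\mathcal G_N\subset[m]^2$ by including each pair in each set independently with probability $p$. By Hoeffding's inequality, the conditions
$$|\mathcal G_i|\ge pm^2/2,\qquad|\mathcal G_i\cap\mathcal G_j|\le2p^2m^2\quad(i\ne j)$$
fail with probability at most $N\exp(-p^2m^2/2)+N^2\exp(-2p^4m^2)$, which tends to zero. Fix sets that satisfy them.

For message $i$, consider the uniform distribution of a pair $(u,v)$ on $\mathcal G_i$. The sender draws $u$ from its marginal and holds it while sending its codeword. It then draws $v$ from the conditional distribution given $u$, overwrites $u$ by $v$, and sends the codeword of $v$. A leftover slot carries zero. This needs $m\le M$ states.

The receiver decodes both words and accepts $j$ if the decoded pair lies in $\mathcal G_j$. The two errors are at most $\lambda/2$ and $\lambda/2+4p=\lambda$. Hence
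$$\ln\ln N(n,M)\ge\min\{2\ln M,nR\}-O(1).$$
Letting $R\to C$ proves the direct part.

### B. Converse Part

Proposition 7 with $\ell=n$ gives
$$\ln\ln N(n,M)\le\ln(nM^2)+O(\ln\ln n).$$
It remains to prove the bound $nC+o(n)$, which is the converse of [4]. For completeness, we derive it for all $\lambda_0\ge0$ and $\lambda_1+\lambda_2<1$ by the resolvability method of [3].

The Kuhn–Tucker conditions [15], [16] provide a distribution $P^*$ on $\mathcal Y$ and a number $\zeta\ge0$ such that
$$D_{\rm KL}(W(\cdot|x)\,\|\,P^*)\le C+\zeta(x-P_{\rm avg}),\qquad x\in[0,P_{\max}].\tag{16}$$
Fix $\delta>0$ and put
$$P^\circ(y)=\exp(-\delta)P^*(y)+(1-\exp(-\delta))2^{-y-1}.$$
Under $W(\cdot|x)$, the variable $\ln(W(Y|x)/P^\circ(Y))$ has mean at most $C+\delta+\zeta(x-P_{\rm avg})$. Its variance is bounded uniformly in $x$. This follows from (2), from $-\ln P^\circ(y)=O(y+1)$, and from $s\ln^2s\le3\sqrt s$ on $[0,1]$. By Chebyshev's inequality, the event
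$$W^n(Y^n|x^n)\le\exp(n(C+2\delta))\prod_tP^\circ(Y_t)\tag{17}$$
has probability $1-O(1/n)$ for every $x^n$ that satisfies (1).

Take an encoder with output distribution $P$, and draw $m=\lceil\exp(n(C+3\delta))\rceil$ independent input words from it. Let $\hat P$ be the average of their output distributions. We bound the part outside (17) by its mass and the part inside by its standard deviation:
$$\mathbb E\|\hat P-P\|_1\le O(1/n)+\sum_{y^n}\Big(\exp(-n\delta)\,P(y^n)\prod_tP^\circ(y_t)\Big)^{1/2}\le O(1/n)+\exp(-n\delta/2).$$
By (4), rounding every input letter down to a multiple of $n^{-2}$ changes $\hat P$ by at most $2/n$. So every output distribution is within $o(1)$ of one of at most $(n^2P_{\max}+1)^{nm}$ fixed distributions. By (9),
$$\ln\ln N(n,M)\le n(C+3\delta)+O(\ln n).$$
Since $\delta$ is arbitrary, Theorem 4 follows. ∎

## V. Conclusions

We have separated the roles of randomness and memory in identification over the power-constrained DTPC. Randomness alone raises the message length from $\frac12n\ln n$ to $\frac14n(\ln n)^2/\ln\ln n$. All further growth requires memory. For $\ln M=O(n/\ln n)$, each additional bit of memory multiplies the message length by $4+o(1)$, and the full RI capacity is reached at the memory rate $C/2$.

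For larger memories, Theorem 4 determines $\ln\ln N$ only, and the leading term of $\ln N$ remains open. Our model also places no limit on the description of the transition rules. It would be useful to know how much of the gain survives when they must be simple to compute.
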